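# How Many Participants Does a Master Protocol Need? Minimax Co-enrollment Designs for Ratio-Invariant Effects under Bounded-Order Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian et al. (2024) argue that the estimand of a master protocol trial should not depend on randomization ratios. In their setting each participant receives one intervention, so the sample size grows linearly in the number $J$ of interventions. Factorial co-enrollment avoids this growth, but under interactions its usual estimand depends on the ratios used for the other interventions. We determine the cost of combining co-enrollment with invariance, for independent participants, outcomes in $[0,1]$, a fixed eligibility schedule, and interactions of order at most $r$. When all eligible interventions can be combined, an explicit design estimates the stand-alone effect of each intervention $j$ in its entire concurrently eligible (ECE) population without bias and with variance at most $r^2/n_j$. Here $n_j$ is the number eligible, and the bound does not involve $J$. If everyone is eligible for every combination, no design, adaptive or not, gives unbiased estimators with a smaller worst-case constant as $J\to\infty$. In that setting the shared-control square-root design is minimax if and only if $(2r-1)\arcsin J^{-1/2}\ge\pi/2$. We obtain the minimax variance in closed form in that case, for $r\le2$, and for $J\ge5r^3$, and within a factor $1.42$ otherwise. With two-way interactions and $J\ge4$ it equals $4(1-1/J)^2/n$. Under arbitrary eligibility criteria and exclusions of combinations, we determine the attainable worst-case variances within a factor four.

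## 1 Introduction

### 1.1 Background

A main reason to run a master protocol is to answer many questions with few participants. The standard device is a shared control. To estimate $J$ effects with a given precision, separate two-arm trials need a sample size proportional to $4J$, and the square-root allocation of Dunnett (1955) needs $(1+\sqrt J)^2$. The saving never reaches a factor of four.

Multi-domain platforms such as REMAP-CAP (Angus et al., 2020) randomize one participant to several interventions at once. We call this *co-enrollment*. If effects are additive, it lowers the constant to $4$ for every $J$.

Qian et al. (2024) put forward a principle for estimands in master protocols. The target should be specifiable in advance, and it should not move when allocation ratios change. Their ECE population achieves this for the population attribute of the estimand. Under co-enrollment the same issue arises for the treatment attribute. The usual factorial effect averages over whatever else participants were assigned, so it can change whenever another arm opens, closes or is reweighted.

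### 1.2 Two open questions

*1. Can invariant effects be estimated with a sample size that does not grow with the number of interventions?*

Without a restriction on interactions they cannot (Proposition 1). Standard designs suggest that even two-way interactions are fatal, because the balanced factorial design then has constant $4J$, the same as separate trials.

This is a weakness of the balanced design. Under interactions of order at most $r$, a two-stage randomization has constant $4r^2$ for every $J$, provided that the eligible interventions can be combined (Theorem 2). Its probabilities stay the same when arms enter or leave.

*2. What is the most efficient master protocol for these effects?*

We allow every sequential assignment rule. For worst-case variance of unbiased estimators, adaptation gives no advantage (Theorem 1). When all combinations are permitted for everyone, the optimal constant is at least

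$$
G(J,r)=\Big[1+\sqrt J\,\sin\min\big\{(2r-1)\arcsin J^{-1/2},\ \pi/2\big\}\Big]^2 \tag{1}
$$

and at most $1.42\,G(J,r)$. It equals $G(J,r)$ when $r\le2$, when $J\ge5r^3$, and when the minimum in (1) is $\pi/2$ (Theorem 4). The factorial constant $4$ and Dunnett's constant $(1+\sqrt J)^2$ are the two ends of this formula. The last of the three cases is exactly the case in which Dunnett's design is optimal.

When some combinations are excluded, Theorem 3 gives a general rule, accurate to a factor four: a set of $k$ compatible interventions costs as much as $\min(k,r^2)$ separate trials.

### 1.3 Prior work

The ECE framework has been extended to re-enrollment in successive episodes (Wan et al., 2026) and compared with other target populations (Bofill Roig et al., 2026). Bofill Roig et al. (2024) optimize allocation in platform trials. These papers do not study simultaneous assignment to several interventions.

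Kahan et al. (2022) discuss estimands for factorial trials, including the effect of one treatment in the absence of another. Jaki and Vasileiou (2017) compare factorial and multi-arm trials. Muralidharan et al. (2025) recommend leaving interaction cells empty when stand-alone effects are the target. Walwyn et al. (2026) review the clinical literature. Theorem 4 identifies when empty interaction cells are optimal.

In design theory, our targets are main effects under the baseline parameterization (Mukerjee and Tang, 2012; Mukerjee and Huda, 2016; Sun and Tang, 2022). Shyamal et al. (2025) show that, among product Bernoulli designs, probability $1/2$ is nearly optimal for estimating *all* coefficients of a bounded-order model. For us the interactions are nuisance parameters. To our knowledge, the constant $4r^2$, formula (1) as a design bound, its threshold, and the result under constraints are new.

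Several of our tools are classical.

- The duality is that of Elfving (1952) and Studden (1971). Theorem 1 is in the spirit of Godambe and Joshi (1965).
- Chebyshev designs for extrapolation go back to Hoel and Levine (1964). Our level probabilities are those in M. Riesz's interpolation formula.
- Cortez et al. (2022) extrapolate a polynomial in the treatment probability to estimate a total effect under network interference.
- The scale $r\asymp\sqrt J$ is familiar from Nisan and Szegedy (1994).
- The sine in (1) is the success amplitude of Grover's (1996) search algorithm, whose optimality was proved by Zalka (1999). That result concerns quantum algorithms. Our upper bounds must handle all polynomials bounded on an integer grid, and need a separate argument.

### 1.4 Outline of the article

Section 2 gives two examples, and Section 3 defines the estimand. Section 4 constructs designs and estimators, and Section 5 states their properties. Section 6 returns to the examples, and Section 7 gives recommendations. All proofs are in the Supplement.

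## 2 Real and Stylized Trials

### 2.1 The SIMPLIFY trial

SIMPLIFY, analyzed by Qian et al. (2024), studied withdrawal of two cystic fibrosis therapies. Their analysis includes 18 participants who used only the first therapy, 139 who used only the second, and 427 who used both. Those in the last group were randomized between two sub-studies. One may ask whether assigning some of them to stop both therapies would have sharpened the two ECE comparisons.

### 2.2 A stylized trial

Suppose that eight supportive-care interventions can be added to usual care in any combination. Each sponsor wants the effect of adding its own intervention alone. Investigators expect some pairs to interact, but are willing to neglect three-way interactions. Section 6 gives the optimal design, which is neither the multi-arm trial nor the balanced factorial.

## 3 Estimand

### 3.1 Randomization procedure

A *combination* is a set $a\subseteq\{1,\dots,J\}$, and $\emptyset$ is the control. We write $a_j=I(j\in a)$.

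The enrollment time and characteristics of individual $i$ determine a family $\mathcal K_i$ of permitted combinations. Every subset of a permitted combination is assumed to be permitted. This covers eligibility criteria, enrollment windows, contraindicated pairs, mutually exclusive arms within a domain, and limits on the number of interventions. We treat $\mathcal K_1,\dots,\mathcal K_n$ as fixed.

Individual $i$ has covariates $X_i$ and potential outcomes $Y_i^{(a)}$, receives $A_i\in\mathcal K_i$, and yields $Y_i=Y_i^{(A_i)}$.

**Assumption 1 (Sequential randomization).** The vectors $(X_i,Y_i^{(a)}:a\in\mathcal K_i)$ are independent across $i$, and $Y_i^{(a)}\in[0,1]$. Each $A_i$ is a function of $X_1,\dots,X_n$, the earlier assignments and outcomes, and an external random element $U$.

Individuals need not be identically distributed, so time trends are unrestricted. Blocking, minimization and response-adaptive randomization are all allowed. Estimators may depend on $U$.

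### 3.2 Population and treatment effect

Let $\mathcal E_i=\{j:\{j\}\in\mathcal K_i\}$. The ECE sample for intervention $j$ is $\mathcal I_j=\{i:j\in\mathcal E_i\}$, of size $n_j$. We assume that all these sets are nonempty. Put $m_i(a)=E\,Y_i^{(a)}$ and $D_jf=f(\{j\})-f(\emptyset)$. The estimand is

$$
\tau_j=\frac1{n_j}\sum_{i\in\mathcal I_j}D_jm_i .
$$

This is the ECE contrast of Qian et al. (2024), conditional on the variables that determine eligibility. No randomization probability enters it.

### 3.3 Interactions

One could instead fix a distribution of co-interventions when an arm opens. Number the arms in order of entry. A target specified when arm $j$ enters cannot refer to later arms, so it replaces $D_jf$ by

$$
\sum_{b\subseteq\{1,\dots,j-1\}}\rho_j(b)\{f(b\cup\{j\})-f(b)\} \tag{2}
$$

for a fixed distribution $\rho_j$. This freedom does not remove the linear cost.

**Proposition 1.** Let all combinations be permitted for everyone. For any $\rho_1,\dots,\rho_J$, any design, and any estimators of the targets defined by (2) that are unbiased under Assumption 1 alone, some estimator has worst-case variance at least $J/(4n)$.

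Some structure is therefore necessary. A function on $\mathcal K$ has *order at most $r$* if it can be written as $f(a)=\sum_{b\subseteq a,\,|b|\le r}\beta_b$. Let $\mathcal P_r$ be the space of such functions. These are the polynomials of degree at most $r$ in $a_1,\dots,a_J$.

**Assumption 2 (Bounded interaction order).** For a known $r\ge1$, every $m_i$ belongs to $\mathcal P_r$.

The coefficients can differ arbitrarily across individuals and need not be sparse. The case $r=1$ is additivity. If no permitted combination has more than $r$ elements, the assumption is vacuous. From now on, "unbiased" and "worst-case" refer to all distributions satisfying Assumptions 1–2.

## 4 Design and Estimation Methods

### 4.1 Weighting

Fix a family $\mathcal K$ with eligible set $\mathcal E$. A *scheme* is a random combination $A\in\mathcal K$ together with square-integrable random weights $(W_j)_{j\in\mathcal E}$ such that

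$$
E\{W_jf(A)\}=D_jf\qquad\text{for all }f\in\mathcal P_r . \tag{3}
$$

We call $EW_j^2$ the *cost* for intervention $j$. Given a scheme for each individual, draw the assignments and weights independently and use

$$
\hat\tau_j=\frac1{n_j}\sum_{i\in\mathcal I_j}W_{ij}\,(Y_i-\tfrac12). \tag{4}
$$

### 4.2 Standard designs

Inverse probability weighting gives a scheme in any multi-arm trial. A balanced two-arm trial has $W_j=\pm2$ and cost $4$. Dunnett's design assigns control with probability $1/(1+\sqrt J)$ and divides the rest equally. Its cost is $(1+\sqrt J)^2$.

In the balanced factorial design, the functions $\prod_{k\in b}(1-2a_k)$ are orthonormal, and $D_j$ maps them to $-2I(j\in b)$. The smallest cost compatible with (3) is therefore $4\sum_{l<r}\binom{J-1}{l}$. For $r=2$ this is $4J$.

### 4.3 The Chebyshev sub-study

Fix $B\in\mathcal K$ and let

$$
t_\ell=\sin^2\frac{(2\ell-1)\pi}{4r},\qquad \ell=1,\dots,r .
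$$

First randomize the individual to level $\ell$ with probability $1/(2r^2t_\ell)$. These probabilities sum to one. Then give each intervention in $B$ independently with probability $t_\ell$. For $j\in B$, set

$$
W_j=(-1)^{\ell-1}\,2r\,\frac{I(j\in A)-t_\ell}{\sqrt{t_\ell(1-t_\ell)}} . \tag{5}
$$

These weights estimate the effect of $j$ at $r$ intensities of co-intervention and extrapolate to intensity zero. For $r=2$, about 85% of individuals receive each intervention with probability $0.146$, and the rest with probability $0.854$.

If $\mathcal E_i\in\mathcal K_i$ for every $i$, taking $B=\mathcal E_i$ defines the *Chebyshev design*.

### 4.4 Sub-study designs under constraints

For a general family, send the individual to a balanced two-arm sub-study of $j$ with probability $z_j$, or to a Chebyshev sub-study on $B\in\mathcal K$ with probability $x_B$. Suppose that

$$
q_j=z_j+r^{-2}\sum_{B\ni j}x_B>0\qquad(j\in\mathcal E). \tag{6}
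$$

Multiply the two-arm weight by $1/q_j$ and the weight (5) by $1/(r^2q_j)$. Set $W_j=0$ in sub-studies that omit $j$. We call this a *sub-study design*. Its probabilities may vary across individuals.

### 4.5 Covariate adjustment

For a working model $\mu(x,a)\in[0,1]$, define the augmented term (cf. Robins et al., 1994)

$$
\psi_{ij}(\mu)=W_{ij}\{Y_i-\mu(X_i,A_i)\}+E\{W_{ij}\,\mu(X_i,A_i)\mid X_i\}.
$$

The last expectation is over the known scheme, with $\mu$ held fixed. Split the sample into two fixed halves, and let $\hat\mu^{(i)}$ be fitted on the half that omits $i$. The adjusted estimator $\hat\tau_j^{\rm adj}$ is the mean of $\psi_{ij}(\hat\mu^{(i)})$ over $\mathcal I_j$. Let $\hat\sigma_j^2$ be the empirical variance of these terms.

## 5 Theory

### 5.1 Minimax variance

For $\lambda_1,\dots,\lambda_J>0$, let $V_i(\lambda)$ be the minimum of $\sum_{j\in\mathcal E_i}\lambda_jEW_j^2$ over schemes for $\mathcal K_i$.

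**Theorem 1 (Reduction to weighting).** Under Assumptions 1–2, the following hold.

(a) The estimator (4) is unbiased, with worst-case variance $\sum_{i\in\mathcal I_j}EW_{ij}^2/(4n_j^2)$.

(b) For any design and unbiased estimators $\tilde\tau_1,\dots,\tilde\tau_J$, there are schemes for which (4) has worst-case variance no larger than that of $\tilde\tau_j$, for all $j$ simultaneously.

(c) Over all designs and unbiased estimators, the minimax value of $\sum_j\lambda_jn_j^2E(\tilde\tau_j-\tau_j)^2$ is $\sum_iV_i(\lambda)/4$. If biased estimators are allowed, it is $\{1-o(1)\}\sum_iV_i(\lambda)/4$ as $n\to\infty$ with $J$, $r$ and $\lambda$ fixed.

**Theorem 2 (Cost independent of $J$).** For every $B\in\mathcal K$ and $j\in B$, the Chebyshev sub-study satisfies (3), with $EW_j^2=4r^2$ and $P(j\in A)=1/(2r)$. Hence, under Assumptions 1–2 and if $\mathcal E_i\in\mathcal K_i$ for all $i$, the Chebyshev design gives

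$$
E\hat\tau_j=\tau_j,\qquad \operatorname{Var}(\hat\tau_j)\le r^2/n_j,\qquad j=1,\dots,J .
$$

Each intervention thus has the worst-case precision of its own two-arm trial of size $n_j/r^2$, however many others share the platform.

When everyone has the same family $\mathcal K$, let $v(\mathcal K,r)$ be the infimum of $\max_jEW_j^2$ over schemes. Define the covering number

$$
\chi(\mathcal K,r)=\min\Big\{\sum_{B\in\mathcal K}u_B\min(|B|,r^2):\ u_B\ge0,\ \sum_{B\ni j}u_B\ge1\text{ for all }j\Big\}.
$$

**Theorem 3 (General constraints).** Suppose Assumptions 1–2 hold.

(a) For any families $\mathcal K_1,\dots,\mathcal K_n$, any design and any unbiased estimators, some sub-study design has worst-case variances at most four times as large, for all $j$ simultaneously.

(b) If $\mathcal K_i=\mathcal K$ for all $i$, the minimax value of $\max_j\operatorname{Var}(\tilde\tau_j)$ over designs and unbiased estimators is $v(\mathcal K,r)/(4n)$, and

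$$
\chi(\mathcal K,r)\le v(\mathcal K,r)\le4\chi(\mathcal K,r).
$$

For example, with $d$ domains of $L$ mutually exclusive interventions each, $\chi=L\min(d,r^2)$. With a limit of $m\le J$ interventions per person, $\chi=J\min(1,r^2/m)$. So the constant can fall below $J$ only if more than $r^2$ interventions can be combined.

### 5.2 Efficiency comparison

Write $v(J,r)$ for $v(\mathcal K,r)$ when every combination is permitted. For one intervention, $v(1,r)=4$.

**Theorem 4 (Optimal constant).** Let $J\ge2$ and $\alpha=\arcsin J^{-1/2}$.

(a) We have $G(J,r)\le v(J,r)\le\min\{4r^2,(1+\sqrt J)^2\}\le1.42\,G(J,r)$. In particular, $v(J,r)\to4r^2$ as $J\to\infty$.

(b) Dunnett's design is optimal, that is, $v(J,r)=(1+\sqrt J)^2$, if and only if $(2r-1)\alpha\ge\pi/2$.

(c) We have $v(J,r)=G(J,r)$ if $(2r-1)\alpha\ge\pi/2$, if $r\le2$, or if $J\ge5r^3$.

For $r=2,3,4,5$, Dunnett's design is therefore optimal exactly when $J\le4,10,20,33$, respectively. For $r\ge3$ and $J$ between this threshold and $5r^3$, we do not have a closed form. There, part (a) applies, and Lemma S1 expresses $v(J,r)$ as a finite convex program.

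The cases $r=1$ and $r=J\to\infty$ show that neither constant in Theorem 3(b) can be improved.

**Corollary 1 (Two-way interactions).** We have $v(J,2)=(1+\sqrt J)^2$ for $J\le4$, and $v(J,2)=16(1-1/J)^2$ for $J\ge4$.

**Corollary 2 (Varying eligibility).** Suppose Assumptions 1–2 hold and $\mathcal E_i\in\mathcal K_i$ for all $i$. Let $J_i=|\mathcal E_i|$. The minimax value of $\sum_jn_j^2\operatorname{Var}(\tilde\tau_j)$ over designs and unbiased estimators is $\sum_iJ_i\,v(J_i,r)/4$.

### 5.3 Robustness and asymptotic normality

For $b\subseteq\mathcal E_i\setminus\{j\}$, let $e_{ij}(b)=m_i(b\cup\{j\})-m_i(b)$ be the effect of $j$ on background $b$. Let $\delta_{ij}$ be the distance from $e_{ij}$ to $\mathcal P_{r-1}$ in the supremum norm.

**Theorem 5.** Suppose Assumption 1 holds, $\mathcal E_i\in\mathcal K_i$ for all $i$, and the Chebyshev design is used.

(a) Without Assumption 2,
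$$
|E\hat\tau_j-\tau_j|\le\Big(2+\frac2\pi\log r\Big)\frac1{n_j}\sum_{i\in\mathcal I_j}\delta_{ij}.
$$

(b) Suppose $m_i(a)=E\operatorname{expit}(\eta_i+\sum_{k\in a}\beta_{ik})$, with possibly random coefficients satisfying $\sum_k|\beta_{ik}|\le M$. Then
$$
E(\hat\tau_j-\tau_j)^2\le r^2/n_j+C_1e^{-C_2r},
$$
where $C_1,C_2>0$ depend only on $M$.

(c) Let Assumption 2 hold with $r$ fixed, and let $n_j\to\infty$. The number $J$ and the distributions may vary with $n$. Suppose that, for nonrandom $\mu$,
$$
\frac1{n_j}\sum_{i\in\mathcal I_j}E\{\hat\mu^{(i)}(X_i,A_i)-\mu(X_i,A_i)\}^2\to0,
$$
and that $\sigma_j^2=n_j^{-1}\sum_{i\in\mathcal I_j}\operatorname{Var}\psi_{ij}(\mu)$ is bounded away from zero. Then $\sqrt{n_j}(\hat\tau_j^{\rm adj}-\tau_j)/\sigma_j\to N(0,1)$ in distribution, and
$$
\hat\sigma_j^2=\sigma_j^2+\frac1{n_j}\sum_{i\in\mathcal I_j}(D_jm_i-\tau_j)^2+o_p(1).
$$

By (a), the estimator for an intervention with no effect on any background has mean zero, however the other interventions interact. By (b), additivity on the logistic scale gives mean squared error $O(\log^2n_j/n_j)$ uniformly in $J$, when $r$ is a suitable multiple of $\log n_j$. By (c), Wald intervals are asymptotically valid even if the working model is wrong.

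## 6 Results

Table 1 lists the cost $v$ of several designs. A worst-case standard error of $\epsilon$ for every effect requires $n=v/(4\epsilon^2)$ participants.

**Table 1.** Cost under two-way interactions, with all combinations permitted.

| $J$ | 2 | 4 | 5 | 8 | 10 | 20 | 50 | 100 |
|---|---|---|---|---|---|---|---|---|
| Separate trials or balanced factorial | 8 | 16 | 20 | 32 | 40 | 80 | 200 | 400 |
| Dunnett | 5.83 | 9 | 10.47 | 14.66 | 17.32 | 29.94 | 65.14 | 121 |
| Chebyshev | 16 | 16 | 16 | 16 | 16 | 16 | 16 | 16 |
| Optimal | 5.83 | 9 | 10.24 | 12.25 | 12.96 | 14.44 | 15.37 | 15.68 |

In SIMPLIFY, $J=2$, so $r=2$ is no restriction. Corollaries 1–2 show that assigning both withdrawals could not have lowered the minimax risk. The initial allocation $(1/2,1/4,1/4)$ for users of both therapies has cost $6$, within 3% of the optimum.

In the stylized trial, an optimal design gives $s=0,1,4$ or $8$ interventions with probabilities $1/28$, $16/21$, $1/6$ and $1/28$. Given $s$, the interventions are chosen uniformly. The weights are

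$$
W_j=\tfrac72\big[1+2\{2I(j\in A)-1\}(1-s/4)\big].
$$

Section S5 verifies this. For $\epsilon=0.025$ the design needs 4,900 participants, against 5,863 for Dunnett's design and 12,800 for the balanced factorial.

## 7 Summary and Recommendations

Invariant estimands are compatible with a sample size that stays bounded as interventions are added, provided that interactions have bounded order and the interventions can be combined. As $J$ grows, the price relative to an additive factorial trial tends to $r^2$.

With four or fewer interventions, a multi-arm trial is optimal unless one is prepared to assume additivity. With more than $1/\sin^2\{\pi/(4r-2)\}$ compatible interventions, co-enrollment is strictly better, and the gain is unbounded in $J$. Balanced factorial allocation is a poor way to obtain this gain.

Three limits should be kept in mind. First, large gains require some participants to receive many interventions, and Theorem 3 shows that no design avoids this. Second, the weights extrapolate, so $r$ should be specified in advance and Theorem 5(a) used for sensitivity analysis. Third, our optimality results concern worst-case risk with a fixed sample size and eligibility schedule. They do not cover early stopping of arms or adaptation to unequal outcome variances.

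# Supplement: Technical Proofs

## S1 A duality lemma

**Lemma S1.** For a family $\mathcal K$ with eligible set $\mathcal E$, the minimum $V(\lambda)$ is attained, and

$$
V(\lambda)^{1/2}=\max\Big\{\sum_{j\in\mathcal E}\sqrt{\lambda_j}\,D_jf_j:\ f_j\in\mathcal P_r,\ \sum_jf_j(a)^2\le1\text{ for all }a\in\mathcal K\Big\}.
$$

*Proof.* Call the right side $d$. For any scheme and feasible $(f_j)$, (3) and the Cauchy–Schwarz inequality give

$$
\sum_j\sqrt{\lambda_j}D_jf_j=E\sum_j\sqrt{\lambda_j}W_jf_j(A)\le\Big(\sum_j\lambda_jEW_j^2\Big)^{1/2}.
$$

Conversely, give the functions $\mathcal K\to\mathbb R^{\mathcal E}$ the norm $\max_a\|f(a)\|_2$. The objective is a linear functional of norm $d$ on the subspace $\mathcal P_r^{\mathcal E}$. By the Hahn–Banach theorem there are vectors $u(a)$ with $\sum_a\|u(a)\|_2=d$ and $\sum_au_j(a)f(a)=\sqrt{\lambda_j}D_jf$ for all $f\in\mathcal P_r$. Set

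$$
P(A=a)=\frac{\|u(a)\|_2}{d},\qquad W_j=\frac{d\,u_j(A)}{\sqrt{\lambda_j}\,\|u(A)\|_2}.
$$

This is a scheme with $\sum_j\lambda_jEW_j^2=d^2$. ∎

## S2 Proofs of Theorem 1 and Proposition 1

Let $P_0$ make the covariates constant and all potential outcomes independent Bernoulli$(1/2)$ variables.

(a) Constants belong to $\mathcal P_r$, so $EW_{ij}=0$ and $E\{W_{ij}(Y_i-\frac12)\}=D_jm_i$. The summands in (4) are independent, and $(Y_i-\frac12)^2\le\frac14$. This gives the variance bound, with equality under $P_0$.

(b) Under $P_0$, the sign $\varepsilon_i=2Y_i-1$ is fair and independent of $U$, the past and $A_i$.

Fix $i$ and $f\in\mathcal P_r$. Change only the Bernoulli means of individual $i$, to $\frac12+\eta f(a)$ with $\eta$ small. The likelihood ratio of the data is $1+2\eta\varepsilon_if(A_i)$. For $j\in\mathcal E_i$, the quantity $n_j\tau_j$ changes by $\eta D_jf$. Unbiasedness therefore gives

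$$
E_0\{2n_j\tilde\tau_j\varepsilon_if(A_i)\}=D_jf .
$$

Hence $A_i$, with its marginal law under $P_0$, and $W_{ij}=E_0(2n_j\tilde\tau_j\varepsilon_i\mid A_i)$ form a scheme.

The variables $\varepsilon_iW_{ij}$, $i\in\mathcal I_j$, are martingale differences. Their sum $N_j$ satisfies

$$
E_0N_j^2=\sum_iE_0W_{ij}^2,\qquad E_0(n_j\tilde\tau_jN_j)=\tfrac12\sum_iE_0W_{ij}^2 .
$$

By Cauchy–Schwarz,

$$
n_j^2\operatorname{Var}_0(\tilde\tau_j)\ge\tfrac14\sum_{i\in\mathcal I_j}E_0W_{ij}^2 . \tag{S1}
$$

Now apply (a) to these schemes.

(c) The unbiased case follows from (a) and (S1).

For general estimators, put $d_i=V_i(\lambda)^{1/2}$. There are finitely many possible families, so the $d_i$ are bounded away from zero and infinity. Let $(f_{ij})_j$ attain the maximum in Lemma S1, with $f_{ij}=0$ for $j\notin\mathcal E_i$. Use Bernoulli outcomes with

$$
m_i=\tfrac12+d_i\sum_j\theta_jf_{ij},\qquad |\theta_j|\le\eta=n^{-1/4}.
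$$

Then $m_i\to\frac12$ uniformly. The score for $\theta_j$ is a martingale, so its Fisher information is

$$
I_j=\sum_id_i^2\,E\frac{f_{ij}(A_i)^2}{m_i(A_i)\{1-m_i(A_i)\}} .
$$

Thus $\sum_jI_j\le\{4+o(1)\}\sum_id_i^2$, uniformly over $\theta$ and designs. Also, $K_j=\partial(n_j\tau_j)/\partial\theta_j$ is constant, and $\sum_j\sqrt{\lambda_j}K_j=\sum_id_i^2$.

Give the $\theta_j$ independent priors with density $\eta^{-1}\cos^2\{\pi\theta_j/(2\eta)\}$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $n_j\tau_j$ below by $K_j^2/(\bar I_j+\pi^2/\eta^2)$, where $\bar I_j$ is the prior mean of $I_j$. By Cauchy–Schwarz, the weighted sum of these risks is at least

$$
\frac{(\sum_id_i^2)^2}{\{4+o(1)\}\sum_id_i^2+J\pi^2\sqrt n}=\{1-o(1)\}\frac{\sum_id_i^2}{4}.\qquad∎
$$

*Proof of Proposition 1.* The argument for (S1) applies with $r=J$ and with $D_j$ replaced by (2). The function $f_j(a)=I(\max a=j)$, with $f_j(\emptyset)=0$, has contrast (2) equal to one. Hence $1\le E_0W_{ij}^2\,P_0(\max A_i=j)$. These probabilities sum to at most one, so $\sum_jE_0W_{ij}^2\ge J^2$. By (S1), $\sum_j\operatorname{Var}_0(\tilde\tau_j)\ge J^2/(4n)$. ∎

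## S3 Proof of Theorem 2

Put $t=\sin^2(\varphi/2)$ and $T(t)=\cos r\varphi$. A dot denotes $d/dt$. The polynomial $T$ has degree $r$ and zeros $t_\ell$, and

$$
T(0)=1,\qquad \dot T(0)=-2r^2,\qquad \dot T(t_\ell)=\frac{(-1)^\ell r}{\sqrt{t_\ell(1-t_\ell)}} .
$$

Since $T(t)=\prod_\ell(1-t/t_\ell)$, we get $\sum_\ell1/t_\ell=2r^2$. So the level probabilities sum to one.

For every polynomial $u$ of degree at most $r-1$, Lagrange interpolation gives

$$
u(0)=\sum_\ell c_\ell u(t_\ell),\qquad c_\ell=\frac{-1}{t_\ell\dot T(t_\ell)}=\frac{(-1)^{\ell-1}}r\sqrt{\frac{1-t_\ell}{t_\ell}} . \tag{S2}
$$

For any $f$, let $u_f(t)$ be the mean of $f(b\cup\{j\})-f(b)$ when $b$ contains each element of $B\setminus\{j\}$ independently with probability $t$. At level $\ell$, the mean of $\{I(j\in A)-t_\ell\}f(A)$ is $t_\ell(1-t_\ell)u_f(t_\ell)$. Therefore

$$
E\{W_jf(A)\}=\sum_\ell c_\ell u_f(t_\ell). \tag{S3}
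$$

If $f\in\mathcal P_r$, then $u_f$ has degree at most $r-1$, and (S3) equals $u_f(0)=D_jf$. The second moment of (5) is $4r^2$ at every level. Finally, $P(j\in A)=\sum_\ell1/(2r^2)=1/(2r)$. The claims about $\hat\tau_j$ follow from Theorem 1(a). ∎

## S4 Proof of Theorem 3

By Theorem 2, the construction in Section 4.4 is a scheme, with cost

$$
\frac{4z_j}{q_j^2}+\sum_{B\ni j}\frac{4r^2x_B}{r^4q_j^2}=\frac4{q_j}.
$$

Let $Q$ be the set of nonnegative vectors lying coordinatewise below a convex combination of the unit vectors and the vectors $r^{-2}\mathbf 1_B$, $B\in\mathcal K$. We claim that every scheme satisfies

$$
(1/EW_j^2)_{j\in\mathcal E}\in Q. \tag{S4}
$$

The set $Q$ is compact, convex and closed downward in the orthant. By separation, it suffices to prove $\sum_jy_j/EW_j^2\le1$ whenever

$$
0\le y_j\le1\ \text{ for all }j,\qquad y(a):=\sum_{j\in a}y_j\le r^2\ \text{ for all }a\in\mathcal K .
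$$

Define the polynomial $g$ of degree $r-1$ by $u\,g(u^2)=\sin\{(2r-1)\arcsin u\}$. Let $\kappa=\sin\{\pi/(4r-2)\}$. Then $r\kappa=1$ for $r\le2$, and $r\kappa\le3\pi/10<1$ for $r\ge3$. Set

$$
f_j(a)=\kappa\sqrt{y_j}\;a_j\;g\{\kappa^2y(a)\}\in\mathcal P_r .
$$

With $u^2=\kappa^2y(a)\le1$, we have $\sum_jf_j(a)^2=u^2g(u^2)^2\le1$ on $\mathcal K$.

Next, $g(\sin^2\omega)=1+2\sum_{k=1}^{r-1}\cos2k\omega$ is nonincreasing for $0\le\omega\le\pi/(4r-2)$. Hence

$$
D_jf_j=\kappa\sqrt{y_j}\,g(\kappa^2y_j)\ge\kappa\sqrt{y_j}\,g(\kappa^2)=\sqrt{y_j}.
$$

By (3), $y_j\le EW_j^2\,Ef_j(A)^2$. Dividing by $EW_j^2$ and summing proves (S4).

Part (a) follows by applying (S4) to each scheme supplied by Theorem 1(b).

For (b), a random mixture of schemes is a scheme whose costs are the averages. Theorem 1(a)–(b) therefore gives the minimax value $v(\mathcal K,r)/(4n)$. In the program defining $\chi$, a set with $|B|<r^2$ can be replaced by its singletons at the same cost. Rescaling then shows that $\max_{q\in Q}\min_jq_j=1/\chi$. So (S4) gives $v\ge\chi$, and the sub-study design gives $v\le4\chi$. ∎

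## S5 Proof of Theorem 4 and its corollaries

**Reduction to trigonometric polynomials.** Randomly permuting the labels of a scheme equalizes its costs. So $v(J,r)=V(\lambda)$ with $\lambda_j=1/J$.

In Lemma S1, averaging over permutations preserves the objective and, by convexity, the constraint. After averaging, the $f_j$ have the form

$$
f_j(a)=(a_j-s/J)\,g(s)-c(s)/\sqrt J,\qquad s=|a|,
$$

where $g$ and $c$ are arbitrary polynomials of degrees at most $r-1$ and $r$.

Write $s=J\sin^2(\varphi/2)$ with $0\le\varphi\le\pi$, so that $s=1$ corresponds to $\varphi=2\alpha$. Define

$$
F(\varphi)=c(s)+\mathrm i\sqrt{s(1-s/J)}\,g(s)=\sum_{k=-r}^rb_ke^{\mathrm ik\varphi}.
$$

The $b_k$ are arbitrary real numbers, and $\sum_jf_j(a)^2=|F(\varphi)|^2$. The objective $J^{-1/2}\sum_jD_jf_j$ becomes

$$
O(F)=F(0)-\operatorname{Re}F(2\alpha)+\cot\alpha\,\operatorname{Im}F(2\alpha).
$$

Thus $v(J,r)^{1/2}$ is the maximum of $O(F)$ subject to $|F|\le1$ at $s=0,1,\dots,J$. We will use

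$$
O(F)\le|F(0)|+\sqrt J\,|F(2\alpha)|,\qquad L_k:=O(e^{\mathrm ik\varphi})=1+\frac{\sin(2k-1)\alpha}{\sin\alpha}. \tag{S5}
$$

**Part (a).** Put $\gamma=(2r-1)\alpha$. If $\gamma<\pi/2$, the choice $F=e^{\mathrm ir\varphi}$ gives $v\ge L_r^2=G$.

If $\gamma\ge\pi/2$, let $\alpha'=(\pi/2+\alpha)/(2r)\le\alpha$ and $J'=1/\sin^2\alpha'\ge J$. Write $s=J'\sin^2(\omega/2)$, and take

$$
c(s)=\cos r\omega,\qquad g(s)=\sqrt{\frac{1-1/J'}{1-1/J}}\;\frac{\sin r\omega}{\sqrt{s(1-s/J')}} .
$$

These are polynomials of the required degrees. For $1\le s\le J$ we have $(J-s)/(J-1)\le(J'-s)/(J'-1)$, which gives $|F|\le1$. Also $F(0)=1$ and $F(2\alpha)=-\sin\alpha+\mathrm i\cos\alpha$. Hence $O(F)=1+\sqrt J$, and again $v\ge G$.

The upper bounds come from the Chebyshev and Dunnett designs. Finally, $\alpha\ge J^{-1/2}$ and $\sin y\ge y\sin1$ on $[0,1]$, so $\sqrt G\ge(\sin1)\min(2r,1+\sqrt J)$. Since $1/\sin^21<1.42$, part (a) follows.

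This also settles (b) and (c) when $\gamma\ge\pi/2$ or $r=1$.

**Parts (b) and (c).** Now let $r\ge2$ and $\gamma<\pi/2$. Define a linear functional on polynomials in $s$ of degree at most $2r$ by

$$
\Lambda(\cos l\varphi)=L_{r-l},\qquad l=0,\dots,2r .
$$

Then $O(F)=\Lambda\{\operatorname{Re}(Fe^{-\mathrm ir\varphi})\}$ and $\Lambda(1)=L_r$. Expanding the square gives

$$
2O(F)=2L_r-\Lambda(1-|F|^2)-\Lambda(|F-e^{\mathrm ir\varphi}|^2). \tag{S6}
$$

**Lemma S2.** Let $r\ge2$, $\gamma<\pi/2$ and $\deg P\le2r$. Then $\Lambda(P)\ge0$ in each of the following cases.

(i) $P\ge0$ on $[0,J]$.

(ii) $P\ge0$ on $\{0,\dots,J\}$, and $P(0)=P(1)=0$.

(iii) $P\ge0$ on $\{0,\dots,J\}$, and either $r=2$ or $J\ge5r^3$.

The lemma is proved in Section S6. Cases (i) and (iii), together with (S6), give $O(F)\le L_r$ for every feasible $F$. This proves (c).

For (b), suppose that a feasible $F$ has $O(F)=1+\sqrt J$. By (S5), $1-|F|^2$ vanishes at $s=0$ and $s=1$. Cases (i) and (ii) then give $O(F)\le L_r<1+\sqrt J$, a contradiction. The maximum is attained, so $v<(1+\sqrt J)^2$. ∎

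Corollary 1 follows from $\sin3\alpha/\sin\alpha=3-4/J$. Corollary 2 follows from Theorem 1(c) with all $\lambda_j=1$, for which $V_i=J_iv(J_i,r)$.

**The optimal scheme.** In case (iii), Farkas' lemma gives a distribution of $s$ on $\{0,\dots,J\}$ with $EP(s)=\Lambda(P)/L_r$ whenever $\deg P\le2r$. Take any such distribution, and choose $A$ uniformly among sets of size $s$. Let $(f_j^*)$ correspond to $e^{\mathrm ir\varphi}$, and set

$$
W_j=L_r\sqrt J\,f_j^*(A)=L_r\Big[2\{I(j\in A)-s/J\}\frac{\sin r\varphi}{\sin\varphi}-\cos r\varphi\Big].
$$

For a permutation-averaged $(f_j)$ we have $\sum_jf_j^*f_j=\operatorname{Re}(Fe^{-\mathrm ir\varphi})$, so $\sum_jE\{W_jf_j(A)\}=\sum_jD_jf_j$. Averaging changes neither side, so this identity holds for all $(f_j)$. That is (3), and $EW_j^2=L_r^2$.

For the design in Section 6, $x=1-s/4$ has first four moments $4/7$, $1/2$, $9/28$ and $5/16$. These agree with (S14) below, at $h=1/8$, after division by $L_2=7/2$.

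## S6 Proof of Lemma S2

Polynomials here are functions of $s$. A prime denotes $d/ds$, and $t=s/J$. Since $\gamma<\pi/2$, we have $J\ge5$ if $r=2$, and in general

$$
J>4(2r-1)^2/\pi^2. \tag{S7}
$$

In particular, $J\ge2r$.

Let $\nu$ be the law of $s$ when $\varphi$ is uniform on $(0,\pi)$. Two quadrature rules integrate all polynomials of degree at most $2r-1$ exactly against $\nu$.

- The *Gauss rule* has nodes $s_\ell=Jt_\ell$, $1\le\ell\le r$, and weights $1/r$.
- The *Lobatto rule* has nodes $\bar s_\ell=J\sin^2\{\ell\pi/(2r)\}$, $0\le\ell\le r$. Its weights $\omega_\ell$ are $1/r$, halved at both ends.

### Step 1: formulas for $\Lambda$, and case (i)

Put $C=\cos\alpha\cos\gamma/\sin^2\alpha$, so that $0<C\le J$. Then

$$
\Lambda(P)=P(0)+\frac{\sin\gamma}{\sin\alpha}P(1)+C\int\frac{P(s)-P(1)}{s-1}\,d\nu . \tag{S8}
$$

To check this for $P=\cos l\varphi$, use $s-1=\frac J2(\cos2\alpha-\cos\varphi)$ and the standard integral

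$$
\frac1\pi\int_0^\pi\frac{\cos l\varphi-\cos l\theta}{\cos\varphi-\cos\theta}\,d\varphi=\frac{\sin l\theta}{\sin\theta}.
$$

The right side of (S8) becomes $1+\sin(\gamma-2l\alpha)/\sin\alpha=L_{r-l}$.

Since $2r\alpha<\pi$, we have $\bar s_1>1$. Applying the Lobatto rule to (S8) gives

$$
\Lambda(P)=\Big(1-\frac C{2r}\Big)P(0)+\frac{\cot\alpha}{\sin2r\alpha}P(1)+C\sum_{\ell=1}^r\frac{\omega_\ell P(\bar s_\ell)}{\bar s_\ell-1}. \tag{S9}
$$

The coefficient of $P(1)$ is found by taking $P=\sin\varphi\sin r\varphi$. This polynomial vanishes at all Lobatto nodes and has $\Lambda(P)=(L_1-L_{-1})/2=2\cos^2\alpha$.

If $2r\alpha\ge\pi/2$, then $\cos\gamma\le\sin\alpha$, so $C\le\cot\alpha\le4r/\pi<2r$. All coefficients in (S9) are then positive, and (i) holds.

If $2r\alpha<\pi/2$, then $s_1>1$, and the Gauss rule gives

$$
\Lambda(P)=P(0)-\frac{P(1)}{\cos2r\alpha}+\frac Cr\sum_{\ell=1}^r\frac{P(s_\ell)}{s_\ell-1}. \tag{S10}
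$$

Here the coefficient of $P(1)$ follows from $\Lambda(\cos r\varphi)=L_0=0$.

Average (S9) and (S10) with weights $\sin2r\alpha\sin\alpha/\cos\gamma$ and $\cos2r\alpha\cos\alpha/\cos\gamma$, which sum to one. The term $P(1)$ cancels, leaving

$$
\Lambda(P)=w_0P(0)+\frac{(J-1)\cos2r\alpha}{r}\sum_{\ell=1}^r\frac{P(s_\ell)}{s_\ell-1}+\cot\alpha\,\sin2r\alpha\sum_{\ell=1}^r\frac{\omega_\ell P(\bar s_\ell)}{\bar s_\ell-1}, \tag{S11}
$$

where

$$
w_0=1-\frac{\sin2r\alpha}{2r\tan\alpha}\ge1-\frac{\sin2r\alpha}{2r\alpha}>0 .
$$

This completes (i).

### Step 2: positivity on an integer grid

Let $H=\tanh(\frac12\,d/ds)$, whose power series terminates on polynomials. Let $\Psi$ be a linear functional on polynomials of degree at most $2d$, with $d\ge1$. Let $k_-$ and $k_+$ be integers with $k_+-k_-\ge2d$.

We claim that $\Psi$ is nonnegative on every such polynomial that is nonnegative on $\{k_-,\dots,k_+\}$, provided that

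$$
\begin{aligned}
\Psi\{p^2-(Hp)^2\}&\ge0&&\text{whenever }\deg p\le d,\\
\Psi\big[(s-k_-)(k_+-s)\{p^2-(Hp)^2\}\big]&\ge0&&\text{whenever }\deg p\le d-1 .
\end{aligned} \tag{S12}
$$

These polynomials form a pointed polyhedral cone, so it suffices to check its extreme rays. An extreme polynomial has $2d$ distinct zeros on the grid, all necessarily simple. Any maximal run of consecutive zeros containing neither endpoint must have even length.

An extreme polynomial is therefore a positive multiple of $\prod_i(s-k_i)(s-k_i-1)$, possibly multiplied by $(s-k_-)(k_+-s)$. Put $q=\prod_i(s-k_i-\frac12)$ and $p=\{q(s+\frac12)+q(s-\frac12)\}/2$. Then $Hp=\{q(s+\frac12)-q(s-\frac12)\}/2$, and the product equals

$$
q(s+\tfrac12)\,q(s-\tfrac12)=p^2-(Hp)^2 .
$$

This proves the claim.

To verify (S12) we use the following fact. If a seminorm on polynomials of degree at most $d$ satisfies $\|p'\|\le\rho\|p\|$ with $\rho<\pi$, then

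$$
\|Hp\|\le\tan(\rho/2)\,\|p\|.
$$

This holds because the Taylor coefficients of $\tan$ are the absolute values of those of $\tanh$. In particular, $\rho\le\pi/2$ gives $\|Hp\|\le\|p\|$.

### Step 3: two derivative bounds

Write $\|p\|_w^2=\int p^2w\,d\nu$. Then

$$
\begin{aligned}
\|p'\|_w&\le\rho_1\|p\|_w,\quad \rho_1=\frac{2r-1}{J\sin\{\pi/(2r)\}},&&\text{for }w=t\text{ or }1-t,\ \deg p\le r-1,\\
\|p'\|_w&\le\rho_2\|p\|_w,\quad \rho_2=\frac{2r-1}{J\sin(\pi/r)},&&\text{for }w=t^2(1-t),\ \deg p\le r-2 .
\end{aligned} \tag{S13}
$$

To see this, expand $p$ in Jacobi polynomials. Their differential equation gives

$$
\int t(1-t)\,\dot p^2\,w\,d\nu\le K\|p\|_w^2,
$$

with $K=r(r-1)$ in the first case and $K=(r-2)(r+1)$ in the second. Both values are at most $(r-\frac12)^2$.

The integrand on the left has degree at most $2r-1$. In the first case, evaluate it by the Gauss rule, whose nodes satisfy $4t(1-t)\ge\sin^2\{\pi/(2r)\}$. In the second case use the Lobatto rule. Its endpoints contribute nothing, and its other nodes satisfy $4t(1-t)\ge\sin^2(\pi/r)$. The same rules integrate $\dot p^2w$ exactly, which yields (S13).

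### Step 4: case (ii)

Write $P=s(s-1)R$, where $\deg R\le2r-2$ and $R\ge0$ on $\{2,\dots,J\}$. By (S8), $\Lambda(P)=C\int sR\,d\nu$. Apply Step 2 with $\Psi(R)=\int sR\,d\nu$, $d=r-1$, $k_-=2$ and $k_+=J$.

The quantities $(2r-1)\sin\{\pi/(2r)\}$ and $(2r-1)\sin(\pi/r)$ increase with $r$. By (S7), it follows that $\rho_1<1.17$ for $r\ge2$. It also follows that $\rho_2<0.58$ and $\bar s_1>2.5$ for $r\ge3$. Since $\rho_1<\pi/2$, the first condition in (S12) holds.

For the second condition, let $\deg p\le r-2$. The Lobatto rule gives

$$
\int s(s-2)(J-s)p^2\,d\nu\ge\Big(1-\frac2{\bar s_1}\Big)\int s^2(J-s)p^2\,d\nu .
$$

If $r=2$, then $Hp=0$ and $\bar s_1=J/2>2$, so the condition holds. If $r\ge3$, the factor on the right exceeds $0.2$, whereas

$$
\int s(s-2)(J-s)(Hp)^2\,d\nu\le\int s^2(J-s)(Hp)^2\,d\nu\le\tan^2(0.29)\int s^2(J-s)p^2\,d\nu .
$$

Since $\tan^2(0.29)<0.1$, case (ii) follows.

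### Step 5: case (iii) with $r=2$

Apply Step 2 with $\Psi=\Lambda$, $d=2$, $k_-=0$ and $k_+=J$. Put $h=1/J\le1/5$ and $x=\cos\varphi=1-2hs$. On quadratics, $H=-h\,d/dx$. From the definition of $\Lambda$,

$$
\Lambda(1)=4(1-h),\quad\Lambda(x)=2,\quad\Lambda(x^2)=2(1-h),\quad\Lambda(x^3)=1+h,\quad\Lambda(x^4)=(1-h)(1+2h). \tag{S14}
$$

For $p=p_0+p_1x+p_2(x^2-\frac12)$, the minimum of $\Lambda\{p^2-(Hp)^2\}$ over $p_0$ is

$$
\frac{\zeta}{1-h}\,p_1^2+2h(1-4h)\,p_1p_2+2h(1-h)(1-4h)\,p_2^2,
$$

where $\zeta=2(1-h)^2(1-2h^2)-1\ge0.17$. This form is nonnegative, because $0<h(1-4h)\le1/16<2\zeta$.

For $p=p_0+p_1x$,

$$
\Lambda\big[(1-x^2)\{p^2-(Hp)^2\}\big]=(1-h)\{2p_0^2+2p_0p_1+(1-2h-2h^2)p_1^2\}.
$$

This is nonnegative because $1-2h-2h^2\ge0.52$. Since $1-x^2$ is a positive multiple of $s(J-s)$, both conditions in (S12) hold.

### Step 6: case (iii) with $r\ge3$ and $J\ge5r^3$

Apply Step 2 with $\Psi=\Lambda$, $d=r$, $k_-=0$ and $k_+=J$. In this range,

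$$
\frac{r^2}J\le\frac1{15},\qquad \frac{4r^2}J\le(2r\alpha)^2\le\frac{4r^2}{J-1}\le0.27,\qquad t_1\ge\frac1{2r^2},\qquad s_1\ge7.5 .
$$

Hence $\cos2r\alpha\ge0.8$. The bound $1-\sin y/y\ge y^2/6-y^4/120$ gives $w_0\ge0.65\,r^2/J$.

Let $\Gamma(P)=r^{-1}\sum_\ell P(s_\ell)/t_\ell$. For $P\ge0$ on $[0,J]$, (S11) and (S10) give, respectively, the two inequalities

$$
0.65\,\frac{r^2}J\,P(0)+0.8\,\Gamma(P)\le\Lambda(P)\le P(0)+1.2\,\Gamma(P). \tag{S15}
$$

*The second condition in (S12).* If $\deg p\le r-1$, then $\Gamma\{t(1-t)p^2\}=\|p\|_{1-t}^2$. By (S13) and (S15), differentiation has norm at most $\sqrt{1.5}\,\rho_1$ in the seminorm $\Lambda\{t(1-t)p^2\}^{1/2}$. Since $\rho_1\le2r^2/J\le2/15$, the condition holds.

*The first condition in (S12).* Let $\deg p\le r$. Write $p=p(0)T+tq$, with $T$ as in Section S3 and $\deg q\le r-1$. Put $N^2=\Gamma(p^2)=\|q\|_t^2$. Then $\dot p=p(0)\dot T+q+t\dot q$.

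Using $\Gamma(1)=2r$, $\sin\{\pi/(2r)\}\ge1.5/r$, the bound on $t_1$, and (S13), we obtain

$$
\Gamma(\dot T^2)\le3.6\,r^5,\qquad \Gamma(q^2)\le4r^4N^2,\qquad \Gamma(t^2\dot q^2)=\|\dot q\|_t^2\le4r^4N^2 .
$$

The triangle inequality, Cauchy–Schwarz and the lower bound in (S15) give

$$
\Gamma(\dot p^2)\le\big\{(3.6\,r^5)^{1/2}|p(0)|+4r^2N\big\}^2\le(5.6\,r^3J+20\,r^4)\,\Lambda(p^2).
$$

By (S2) and Cauchy–Schwarz,

$$
\dot p(0)^2\le\Big(r\sum_\ell c_\ell^2t_\ell\Big)\Gamma(\dot p^2)=\tfrac12\,\Gamma(\dot p^2).
$$

The upper bound in (S15) now yields

$$
\Lambda(p'^2)\le1.7\Big(\frac{5.6\,r^3}J+\frac{20\,r^4}{J^2}\Big)\Lambda(p^2)\le2.1\,\Lambda(p^2).
$$

Since $2.1<(\pi/2)^2$, the first condition holds. ∎

## S7 Proof of Theorem 5

(a) Identity (S3) holds for every $f$. Write $e_{ij}$ as an element of $\mathcal P_{r-1}$ plus a remainder bounded by $\delta_{ij}$. By (S2), the first part contributes no bias. The remainder contributes at most $(1+\sum_\ell|c_\ell|)\delta_{ij}$. The sum $\sum_\ell|c_\ell|$ is at most the Lebesgue constant of $r$ Chebyshev nodes, which is at most $1+(2/\pi)\log r$ (Rivlin, 1974).

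(b) The variance bound $r^2/n_j$ does not use Assumption 2. For fixed coefficients, the effect of $j$ on background $b$ is

$$
\operatorname{expit}(\eta_i+\beta_{ij}+u)-\operatorname{expit}(\eta_i+u),\qquad u=\sum_{k\in b}\beta_{ik}\in[-M,M].
$$

This function of $u$ is analytic and bounded by $2$ on the strip $|\operatorname{Im}u|\le\pi/2$. Choose $\varrho>1$ with $M(\varrho-\varrho^{-1})\le\pi$. By Bernstein's theorem (Trefethen, 2013, Theorem 8.2), its Chebyshev expansion on $[-M,M]$, truncated at degree $r-1$, has uniform error at most $4\varrho^{1-r}/(\varrho-1)$.

A polynomial of degree $r-1$ in $u$ belongs to $\mathcal P_{r-1}$, and so does its expectation over the coefficients. Hence $\delta_{ij}\le4\varrho^{1-r}/(\varrho-1)$, and (a) gives the claim.

(c) For every fixed $\mu$, $E\psi_{ij}(\mu)=D_jm_i$. Also $|W_{ij}|\le K:=2r\cot\{\pi/(4r)\}$, whatever $J$ is.

Given one half of the sample, the differences $\psi_{ij}(\hat\mu^{(i)})-\psi_{ij}(\mu)$ in the other half are independent with mean zero. Their unconditional second moments are at most $K^2E\{\hat\mu^{(i)}(X_i,A_i)-\mu(X_i,A_i)\}^2$. Their sum is therefore $o_p(\sqrt{n_j})$, and their mean square is $o_p(1)$.

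The variables $\psi_{ij}(\mu)$ are independent and uniformly bounded. Lyapunov's theorem gives the normal limit. Chebyshev's inequality, applied to their averages and the averages of their squares, gives the expansion of $\hat\sigma_j^2$. ∎
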